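\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xh}{\hat{x}}
\newcommand{\eop}{\hfill$\square$\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{\LARGE\bf Mean-Square Boundedness of the Extended Kalman Filter with Chemical Langevin Covariance for Contractive Reaction Networks: A Sampling Bound with Optimal Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intrinsic noise of a reaction network is determined by its kinetics. An Extended Kalman Filter (EKF) can therefore take its process noise covariance from the Chemical Langevin Equation, evaluated at the current estimate. Dash and Dey proposed a conservative bound on the sampling interval $\delta$ for mean-square exponential boundedness of this filter. We consider globally Lipschitz propensities and a one-step drift with contraction constant $L_f<1$. We prove that all moments of the error are bounded on the infinite horizon if $\delta\sqrt{\chi q}<1-L_f$, where $\chi$ and $q$ are explicit constants of the network and $\chi$ is assumed finite. This holds for every measurement matrix, positive definite measurement covariance and initial estimate, and no compact invariant set is needed. Affine, Hill and Michaelis--Menten kinetics have $\chi=0$, so for them contraction alone suffices. When $\chi=0$, contraction can also be replaced by dissipativity together with uniform stabilizability and detectability. The sampling bound cannot be enlarged by any constant factor greater than one. The network that shows this also shows that the earlier theorem is false on the infinite horizon under its stated hypotheses.
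\end{abstract}

\section{INTRODUCTION}
The design of biomolecular circuits relies on models in which only a few species can be measured, so the remaining ones have to be estimated. Such circuits are usually described as Chemical Reaction Networks (CRN)~\cite{delvecchio}. The Chemical Langevin Equation (CLE)~\cite{gillespie} approximates their random evolution by a diffusion whose drift and noise are both built from the reaction propensities.

The Extended Kalman Filter (EKF) is a standard estimator for these models~\cite{lillacci}. Instead of tuning its process noise covariance, one can evaluate the CLE covariance at the latest estimate. This was done in~\cite{dey2019,dash2025}, and more recently inside a particle filter~\cite{dashrbpf}. The choice creates a feedback loop: a large estimate inflates the covariance, the covariance changes the gain, and the gain may enlarge the estimate further.

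Classical stability theory does not cover this loop. Linear filters are treated under observability or detectability conditions in~\cite{deyst,anderson,rawlings}. For the EKF, Reif et al.~\cite{reif} assume small noise, a small initial error and two-sided bounds on the filter covariance. Wei and Spall~\cite{wei} use a Lipschitz condition in place of an invertible system matrix. Del Moral et al.~\cite{delmoral} treat contractive, fully observed diffusions. Karvonen et al.~\cite{karvonen} allow partial observations, provided the filter covariance is uniformly bounded and the corrected dynamics contract. Mbouandi Njiasse et al.~\cite{njiasse} allow state-dependent noise in a continuous-time, small-noise regime. For ensemble filters, boundedness under an energy condition is proved in~\cite{tong}, and divergence for a dissipative signal in~\cite{kelly}.

The closest work is that of Dash and Dey~\cite{dashdey}. They assume a contractive drift, Lipschitz propensities and a compact invariant set for the true state. Their Theorem~1 asserts that the CLE-based EKF is exponentially bounded in mean square when the sampling interval $\delta$ is below the positive root of a cubic. The argument treats the error as Gaussian with the covariance computed by the filter, and its constants depend on a finite horizon.

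We study the same filter with globally Lipschitz propensities and prove the following.
\begin{itemize}
\item For a drift with contraction constant $L_f<1$, all error moments are bounded on the infinite horizon if $\chi<\infty$ and $\delta\sqrt{\chi q}<1-L_f$ (Theorem~1). The constants $\chi$ and $q$ depend only on the network. The condition involves neither the sensors nor a bound on the true state.
\item We have $\chi=0$ for affine rates and for all Lipschitz ratios of polynomials with positive coefficients and nonvanishing denominator (Proposition~1). For these kinetics, every $\delta$ at which the drift contracts is admissible.
\item When $\chi=0$, contraction can be weakened to dissipativity with uniform stabilizability and detectability (Theorem~2). This covers switches and oscillators with basal production and one measured protein.
\item The bound of Theorem~1 cannot be multiplied by any constant greater than one (Theorem~3). For large measurement noise, the diverging example satisfies all hypotheses of~\cite[Theorem~1]{dashdey}. Some condition on the kinetics beyond those of~\cite{dashdey} is therefore unavoidable.
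\end{itemize}
Section~2 sets up the model and the filter. Section~3 states the results and proves the stability theorems. Section~4 gives two applications and the counterexample, and Section~5 concludes.

\section{SYSTEM DESCRIPTION AND DEFINITIONS}
\subsection{Dynamics of the reaction network}
Consider $n$ species and $m$ reactions, with stoichiometric matrix $V=[V_1\cdots V_m]$ and propensity vector $\mathcal{A}=(a_1,\dots,a_m)^T$. The discretized CLE with linear measurements is
\begin{equation}\label{sys}
x_{k+1}=f(x_k)+G(x_k)w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where $w_k\sim\mathcal{N}(0,I_m)$, $v_k\sim\mathcal{N}(0,R)$ and
\[
f(x)=x+\delta V\mathcal{A}(x),\qquad G(x)=\sqrt{\delta}\,V\diag\Big(\sqrt{(a_j(x))_+}\Big).
\]
Gaussian noise can move the state and the estimate out of the positive orthant. We therefore take $\mathcal{A}$ to be defined on $\mathbb{R}^n$ and use the positive part $(t)_+=\max(t,0)$ under the square root. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $F(x)$ is the Jacobian of $f$.

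Let $\omega_j(x)=a_j(x)-\nabla a_j(x)^Tx$ be the value at the origin of the tangent plane to $a_j$ at $x$. The two constants of the network are
\begin{align}
q&=\limsup_{\|x\|\to\infty}\frac{1}{\|x\|}\sum_{j=1}^m\|V_j\|^2(a_j(x))_+,\label{defq}\\
\chi&=\sup_{\sigma>0}\ \limsup_{\|x\|\to\infty}\frac{1}{\|x\|}\sum_{j=1}^m\frac{\omega_j(x)^2}{\sigma+(a_j(x))_+}.\label{defchi}
\end{align}
The first is the growth rate of the total noise intensity. The second compares the departure of each reaction from first-order kinetics with the noise of that same reaction. Neither depends on $\delta$, $C$ or $R$.

\subsection{State estimation with the EKF}
Algorithm~\ref{alg} is the filter of~\cite{dashdey}. We write $e_k=x_k-\xh_k^+$ for its error and $\nu_k=(d_k^TS_k^{-1}d_k)^{1/2}$ for the size of the normalized innovation.

\begin{algorithm}[h]
\caption{EKF with CLE-based process noise covariance}\label{alg}
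\begin{algorithmic}
\For{$k=0,1,2,\dots$}
\State $F_k=F(\xh_k^+)$, \quad $G_k=G(\xh_k^+)$
\State \textbf{Prediction:} $\xh_{k+1}^-=f(\xh_k^+)$, \quad $P_{k+1}^-=F_kP_k^+F_k^T+G_kG_k^T$
\State $d_{k+1}=y_{k+1}-C\xh_{k+1}^-$, \quad $S_{k+1}=CP_{k+1}^-C^T+R$
\State $K_{k+1}=P_{k+1}^-C^TS_{k+1}^{-1}$
\State \textbf{Correction:} $\xh_{k+1}^+=\xh_{k+1}^-+K_{k+1}d_{k+1}$, \quad $P_{k+1}^+=(I-K_{k+1}C)P_{k+1}^-$
\EndFor
\end{algorithmic}
\end{algorithm}

We will use two identities that follow directly from the algorithm:
\begin{equation}\label{ident}
K_kS_kK_k^T=P_k^--P_k^+,\qquad CP_k^+C^T=R-RS_k^{-1}R\preceq R\qquad(k\ge1).
\end{equation}

\section{STOCHASTIC STABILITY ANALYSIS}
The notion of stability is the one used in~\cite{dashdey}, which goes back to~\cite{tarn}.

\head{Definition 1:} \textit{The error is exponentially bounded in mean square if there are $C_0,C_1>0$ and $\gamma\in(0,1)$ such that $E\|e_k\|^2\le C_1\gamma^kE\|e_0\|^2+C_0$ for all $k\ge0$.}

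\head{Assumption 1.} $R$ is positive definite. The initial values $\xh_0^+$ and $P_0^+\succeq0$ are deterministic, and $x_0$ is deterministic or Gaussian.

\head{Assumption 2.} $\mathcal{A}$ is Lipschitz on $\mathbb{R}^n$ with constant $L_a$. It is $C^1$ on each of finitely many closed convex polyhedra with nonempty interior that cover $\mathbb{R}^n$. At a point in several pieces, derivatives are taken from the first such piece.

\head{Assumption 3.} $\|f(x)-f(x')\|\le L_f\|x-x'\|$ for all $x,x'$, with $L_f<1$.

\medskip
Assumption~2 gives $q<\infty$, and Assumptions~2 and~3 give $\|F(x)\|\le L_f$ everywhere. The next assumption is a weaker substitute for Assumption~3. Its last two parts are uniform versions of the usual conditions for linear filters~\cite{anderson}.

\head{Assumption 4.} There are $L\in(0,1)$, $f_0\ge0$, norms $|\cdot|_{(1)},|\cdot|_{(2)},|\cdot|_{(3)}$ on $\mathbb{R}^n$ and bounded matrix functions $B$ and $\Lambda$ such that, for all $x,z$,
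\begin{align*}
|f(x)|_{(1)}&\le L|x|_{(1)}+f_0&&\text{(dissipativity)},\\
|(F(x)-G(x)B(x))z|_{(2)}&\le L|z|_{(2)}&&\text{(stabilizability)},\\
|(F(x)-\Lambda(x)C)z|_{(3)}&\le L|z|_{(3)}&&\text{(detectability)}.
\end{align*}
If $f$ is a contraction in some norm, this holds for every $C$, with $B=0$ and $\Lambda=0$.

\head{Theorem 1:} \textit{Let Assumptions 1--3 hold. Suppose that $\chi<\infty$ and
\begin{equation}\label{cond}
\delta\sqrt{\chi q}<1-L_f .
\end{equation}
Then there is a constant $c_0$, and for each $\ell\ge1$ a constant $\bar C_\ell$, all independent of the initial data, such that
\begin{equation}\label{main}
E\big[(\|e_k\|+\tr P_k^+)^\ell\big]\le\bar C_\ell\Big(1+E\big[(N_0-k)_+^{2\ell}\big]\Big)\qquad\text{for all }k\ge0,
\end{equation}
where $N_0=c_0(1+\|x_0\|+\|\xh_0^+\|+\tr P_0^+)$. In particular, Definition 1 holds for every $\gamma\in(0,1)$, with constants that may depend on $\gamma$ and the initial data.}

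\head{Theorem 2:} \textit{The conclusions of Theorem 1 also hold under Assumptions 1, 2 and 4 if $\chi=0$.}

\head{Proposition 1:} \textit{Under Assumption 2, $\chi=0$ if every propensity is of one of the following types.
\begin{itemize}
\item[(i)] $\omega_j$ is bounded. This includes affine functions, and $C^1$ functions of coordinates clipped to bounded intervals.
\item[(ii)] $a_j(x)=\mathcal{P}_1(x_+)/\mathcal{P}_2(x_+)$, where $x_+$ is the componentwise positive part, $\mathcal{P}_2(0)>0$, and each $\mathcal{P}_i(z)$ is a finite sum of terms $c_\alpha z^\alpha$ with $c_\alpha>0$ and exponents in $\{0\}\cup[1,\infty)$.
\end{itemize}}

Type (ii) contains Michaelis--Menten rates, Hill rates with exponent at least one, and their sums and products. For general kinetics, the constant in~\eqref{cond} is optimal.

\head{Theorem 3:} \textit{For every $\eta>0$ there is a network with four species, three of them measured, with the following properties. Its propensities are $C^1$, Lipschitz, nonnegative on the positive orthant and zero at the origin, and $\chi<\infty$. For every $\delta\in(0,1]$, Assumption 3 holds with
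\[
\delta\sqrt{\chi q}\le(1+\eta)(1-L_f).
\]
Nevertheless, for $x_0=0$, every such $\delta$, every $R\succ0$ and every $P_0^+\succeq0$, there is an $\xh_0^+$ for which $E\|e_k\|^2$ grows at least geometrically.}

\medskip
Theorem~3 is proved in Section~4.3. We prove Theorems~1 and~2 together, in four steps:
\begin{itemize}
\item[1.] We bound $\nu_{k+1}^2$ by the decrease of a least-squares energy, up to a linearization cost controlled by $\chi$.
\item[2.] We show that the estimate and its covariance can stay large only if $\nu_{k+1}^2$ is large.
\item[3.] We add the two inequalities and include the true state.
\item[4.] We solve the resulting inequality along each path and take expectations.
\end{itemize}
Assumption~4 is available in both cases. The letter $c$ denotes positive constants that may change from line to line. They do not depend on $k$, the initial data or the noise realization.

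\head{Step 1:} For $P\succeq0$ define
\[
\Phi(x,P)=\sup_{\xi\in\mathbb{R}^n}\big(2\xi^Tx-\xi^TP\xi\big)\in[0,\infty].
\]
This function is jointly lower semicontinuous and nonincreasing in $P$, and it equals $x^TP^{-1}x$ when $P\succ0$. The following lemma expresses the classical least-squares interpretation of the Kalman filter; see~\cite{rawlings} and the references there.

\head{Lemma 1:} \textit{Let $P\succeq0$, $S=CPC^T+R$ and $K=PC^TS^{-1}$. For all matrices $F,G$ and vectors $x,g,y$ of compatible sizes, with $d=y-Cx$,}
\begin{gather}
\Phi(Fx+Gg,\ FPF^T+GG^T)\le\Phi(x,P)+\|g\|^2,\label{pred}\\
\Phi(x+Kd,\ (I-KC)P)+d^TS^{-1}d\le\Phi(x,P)+y^TR^{-1}y.\label{corr}
\end{gather}
\textit{Proof.} For each $\xi$ we have $2\xi^TFx-\xi^TFPF^T\xi\le\Phi(x,P)$ and $2\xi^TGg-\|G^T\xi\|^2\le\|g\|^2$. Adding these gives~\eqref{pred}.

If $P\succ0$, completing the square gives, for all $u$,
\[
\Phi(u-x,P)+(y-Cu)^TR^{-1}(y-Cu)=\Phi(u-x-Kd,(I-KC)P)+d^TS^{-1}d.
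\]
Setting $u=0$ gives~\eqref{corr} with equality. For singular $P$, apply this to $P+tI$, use $\Phi(x,P+tI)\le\Phi(x,P)$, and let $t\downarrow0$ using lower semicontinuity.\eop

The quantity $\Phi(\xh_k^+,P_k^+)$ can be infinite, so we regularize it. In this step $|\cdot|=|\cdot|_{(2)}$. Fix any $\chi'>\chi$ and choose $\eta>0$ with $(1+\eta)\chi<\chi'$. Choose $b>0$ such that, for all $x,z$,
\[
2z^TC^TR^{-1}Cz\le b|z|^2,\qquad(1+\eta^{-1})\|B(x)z\|^2\le b|z|^2 .
\]
Put $M=2b/(1-L)$, so that $b+(M+b)L\le M$. Then choose $\sigma>0$ so small that
\begin{equation}\label{sigma}
\frac{M+b}{1-L}\,|\delta Vr|^2\le\frac{\delta}{\sigma}\|r\|^2\qquad\text{for all }r\in\mathbb{R}^m .
\end{equation}
Define
\[
U_k=\inf_{z\in\mathbb{R}^n}\big\{\Phi(\xh_k^+-z,P_k^+)+M|z|^2\big\}.
\]
Taking $z=\xh_k^+$ shows that $0\le U_k\le c\|\xh_k^+\|^2$.

Below, $a_j$, $\omega_j$ and $B$ are evaluated at $\xh_k^+$. The prediction is $\xh_{k+1}^-=F_k\xh_k^++\delta V\omega$. The term $\delta V\omega$ acts along the same stoichiometric directions as the CLE noise, and this lets us split it. Set
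\[
g_j=\frac{\sqrt{\delta\,(a_j)_+}\ \omega_j}{\sigma+(a_j)_+},\qquad r_j=\frac{\sigma\omega_j}{\sigma+(a_j)_+}.
\]
Then
\begin{equation}\label{split}
\delta V\omega=G_kg+\delta Vr,\qquad\|g\|^2+\frac{\delta}{\sigma}\|r\|^2=\delta\sum_{j=1}^m\frac{\omega_j^2}{\sigma+(a_j)_+}.
\end{equation}
Given any $z$, put $z'=(F_k-G_kB)z+\delta Vr$, so that
\[
\xh_{k+1}^--z'=F_k(\xh_k^+-z)+G_k(Bz+g).
\]
Apply~\eqref{corr} with $P=P_{k+1}^-$, $x=\xh_{k+1}^--z'$ and $y=y_{k+1}-Cz'$. The corresponding $d$ is $d_{k+1}$. Together with~\eqref{pred} and the choice of $b$, this gives
\begin{align*}
\Phi(\xh_{k+1}^+-z',P_{k+1}^+)+\nu_{k+1}^2\le{}&\Phi(\xh_k^+-z,P_k^+)+(1+\eta)\|g\|^2\\
&+b|z|^2+b|z'|^2+2y_{k+1}^TR^{-1}y_{k+1}.
\end{align*}
Since $|z'|\le L|z|+|\delta Vr|$, convexity gives $|z'|^2\le L|z|^2+|\delta Vr|^2/(1-L)$. By~\eqref{sigma},
\[
b|z|^2+(M+b)|z'|^2\le M|z|^2+\frac{\delta}{\sigma}\|r\|^2 .
\]
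Add $M|z'|^2$ to both sides of the inequality for $\Phi$, use~\eqref{split}, and take the infimum over $z$:
\[
U_{k+1}+\nu_{k+1}^2\le U_k+(1+\eta)\delta\sum_{j=1}^m\frac{\omega_j^2}{\sigma+(a_j)_+}+2y_{k+1}^TR^{-1}y_{k+1}.
\]
The sum is bounded on bounded sets. Hence~\eqref{defchi} yields
\begin{equation}\label{step1}
U_{k+1}+\nu_{k+1}^2\le U_k+\delta\chi'\|\xh_k^+\|+c(1+\|y_{k+1}\|^2).
\end{equation}

\head{Step 2:} Write $\Xi_k=\|\xh_k^+\|+\tr P_k^+$. We construct $Z_k$ with $c^{-1}\Xi_k\le Z_k\le c\,\Xi_k$, and constants $\mu>\delta\chi$ and $\mu'>0$, such that
\begin{equation}\label{step2}
Z_{k+1}\le Z_k-\mu\|\xh_k^+\|-\mu'\tr P_k^++\nu_{k+1}^2+c .
\end{equation}
In both cases we use the following consequence of~\eqref{ident}:
\begin{equation}\label{gain}
\|K_{k+1}d_{k+1}\|\le\|K_{k+1}S_{k+1}^{1/2}\|\,\nu_{k+1}\le\big(\tr P_{k+1}^--\tr P_{k+1}^+\big)^{1/2}\nu_{k+1}.
\end{equation}

\textit{The case of Theorem 1.} By~\eqref{cond} there is $q'>q$ with $\mu:=(1-L_f)^2/(\delta q')>\delta\chi$. By~\eqref{defq},
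\[
\tr P_{k+1}^-\le L_f^2\tr P_k^++\delta q'\|\xh_k^+\|+c .
\]
Let $\theta=(1-L_f)/(\delta q')$ and $Z_k=2\theta\|\xh_k^+\|+\theta^2\tr P_k^+$. From~\eqref{gain},
\[
2\theta\|K_{k+1}d_{k+1}\|\le\theta^2\big(\tr P_{k+1}^--\tr P_{k+1}^+\big)+\nu_{k+1}^2 .
\]
Therefore
\begin{align*}
Z_{k+1}&\le2\theta\big(L_f\|\xh_k^+\|+\|f(0)\|\big)+\theta^2\tr P_{k+1}^-+\nu_{k+1}^2\\
&\le Z_k-\big[2\theta(1-L_f)-\theta^2\delta q'\big]\|\xh_k^+\|-\theta^2(1-L_f^2)\tr P_k^++\nu_{k+1}^2+c .
\end{align*}
The square bracket equals $\mu$, which proves~\eqref{step2}.

\textit{The case of Theorem 2.} Here any $\mu>0$ suffices. Let $p(P)$ be the maximum of $\xi^TP\xi$ over the unit ball of the norm dual to $|\cdot|_{(3)}$. On positive semidefinite matrices, $p$ is monotone, subadditive and comparable to the trace. With $\Lambda=\Lambda(\xh_k^+)$ and $A=F_k-\Lambda C$, we have $p(APA^T)\le L^2p(P)$ and
\[
F_kPF_k^T\preceq L^{-1}APA^T+(1-L)^{-1}\Lambda CPC^T\Lambda^T .
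\]
Put $\pi_k=p(P_k^+)+b'\|CP_k^+C^T\|$, which is comparable to $\tr P_k^+$. If the constant $b'$ is large enough, then
\[
p(P_{k+1}^-)\le L\pi_k+c(1+\|\xh_k^+\|).
\]
By~\eqref{ident}, $\pi_{k+1}\le p(P_{k+1}^-)+b'\|R\|$. Using dissipativity and~\eqref{gain}, we obtain for $\theta\in(0,1]$
\begin{align*}
\pi_{k+1}&\le L\pi_k+c\big(1+|\xh_k^+|_{(1)}\big),\\
\theta|\xh_{k+1}^+|_{(1)}&\le\theta L|\xh_k^+|_{(1)}+c\theta^2\big(\pi_k+|\xh_k^+|_{(1)}\big)+\nu_{k+1}^2+c,
\end{align*}
with $c$ independent of $\theta$. For $Z_k=\theta|\xh_k^+|_{(1)}+\theta^{3/2}\pi_k$ it follows that
\[
Z_{k+1}\le Z_k-\big[\theta(1-L)-c\theta^{3/2}\big]|\xh_k^+|_{(1)}-\big[\theta^{3/2}(1-L)-c\theta^2\big]\pi_k+\nu_{k+1}^2+c .
\]
Both brackets are positive for small $\theta$, which proves~\eqref{step2}.

\head{Step 3:} Choose $\chi'\in(\chi,\mu/\delta)$ in Step~1 and add~\eqref{step1} to~\eqref{step2}. The innovation cancels:
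\begin{equation}\label{sum}
U_{k+1}+Z_{k+1}\le U_k+Z_k-c^{-1}\Xi_k+c(1+\|y_{k+1}\|^2).
\end{equation}
Now write $|\cdot|=|\cdot|_{(1)}$, $L_1=(1+L)/2$ and $\zeta_{k+1}=1+\|w_k\|^4+\|v_{k+1}\|^2$. Since $\|G(x)\|^2\le c(1+|x|)$,
\[
|x_{k+1}|\le L|x_k|+f_0+c(1+|x_k|)^{1/2}\|w_k\|\le L_1|x_k|+c(1+\|w_k\|^2).
\]
Squaring and using convexity gives
\[
|x_{k+1}|^2\le L_1|x_k|^2+c\zeta_{k+1},\qquad\|y_{k+1}\|^2\le c\big(|x_k|^2+\zeta_{k+1}\big).
\]
Let $W_k=1+U_k+Z_k+M'|x_k|^2$. For a large enough constant $M'$, \eqref{sum} gives
\[
W_{k+1}\le W_k-c^{-1}\big(1+\Xi_k+|x_k|^2\big)+c\zeta_{k+1}.
\]
The bounds on $U_k$ and $Z_k$ show that
\begin{equation}\label{compare}
c^{-1}\big(\|e_k\|+\tr P_k^+\big)\le W_k\le c\big(1+\Xi_k+\|x_k\|\big)^2 .
\end{equation}
Consequently there are constants $\alpha,c_1>0$ such that, on every path,
\begin{equation}\label{drift}
W_{k+1}\le W_k-4\alpha\sqrt{W_k}+c_1\zeta_{k+1}.
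\end{equation}

\head{Step 4:} Inequality~\eqref{drift} is a pathwise analogue of the polynomial drift conditions for Markov chains~\cite{jarner}, and it can be solved directly. Let $u_k=\sqrt{W_k}\ge1$.

If $c_1\zeta_{k+1}\le2\alpha u_k$, then $1\le u_{k+1}^2\le u_k^2-2\alpha u_k$. This forces $u_k>2\alpha$ and $u_{k+1}\le u_k-\alpha$. Otherwise $u_k<c_1\zeta_{k+1}/(2\alpha)$. Since $\zeta_{k+1}\ge1$, \eqref{drift} then gives $u_{k+1}\le c_2\zeta_{k+1}$ for a constant $c_2$. Thus $u_{k+1}\le\max\{u_k-\alpha,\ c_2\zeta_{k+1}\}$, and by induction
\[
u_k\le\max\Big\{u_0-\alpha k,\ \max_{0\le i<k}\big(c_2\zeta_{k-i}-\alpha i\big)\Big\}.
\]
Hence
\[
W_k^\ell\le(u_0-\alpha k)_+^{2\ell}+\sum_{i=0}^{k-1}\big(c_2\zeta_{k-i}-\alpha i\big)_+^{2\ell}.
\]
For $i\ge1$, the $i$th summand is at most $(c_2\zeta_{k-i})^{2\ell+2}/(\alpha i)^2$. Every moment of $\zeta_j$ is bounded uniformly in $j$, so the expectation of the sum is bounded uniformly in $k$. By~\eqref{compare}, $u_0\le\alpha N_0$ for a suitable $c_0$, and~\eqref{main} follows.

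Finally, for $\gamma\in(0,1)$ there is $c_\gamma$ with $(t)_+^4\le c_\gamma\gamma^{-t}$ for all real $t$. Taking $\ell=2$ gives
\[
E\|e_k\|^2\le\bar C_2\,c_\gamma\,E\big[\gamma^{-N_0}\big]\gamma^k+\bar C_2 ,
\]
and $E[\gamma^{-N_0}]<\infty$ by Assumption~1. If $E\|e_0\|^2>0$, this is Definition~1 with $C_0=\bar C_2$. Otherwise the first term is absorbed into $C_0$. Theorems~1 and~2 are proved.\eop

\head{Proof of Proposition 1.} A propensity of type (i) contributes at most $c/\sigma$ to the sum in~\eqref{defchi}. Consider one of type (ii), drop the index $j$, and put $z=x_+$. If $a(x)=0$, then $a$ vanishes on the ray through $x$, so $\omega(x)=0$.

Suppose $a(x)>0$. Give each term of $\mathcal{P}_1$ the probability $p_\alpha=c_\alpha z^\alpha/\mathcal{P}_1(z)$, and do the same for $\mathcal{P}_2$. Let $\rho_i$ be the mean of $\alpha_i$ under the first distribution minus its mean under the second. Put $\rho=\sum_i\rho_i$. Then $|\rho|\le d$, where $d$ is the largest total degree that occurs. Also $z_i\partial_ia=\rho_ia$, and $\rho_i=0$ when $z_i=0$. Thus $\omega=(1-\rho)a$ and
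\[
\frac{\omega^2}{\sigma+a}\le(1-\rho)^2a .
\]
We have $\log\mathcal{P}_1(z)=\sum_{p_\alpha>0}p_\alpha\log(c_\alpha z^\alpha/p_\alpha)$, and $\sum p_\alpha\log(c_\alpha/p_\alpha)$ is bounded. The same holds for $\mathcal{P}_2$, so
\begin{equation}\label{logs}
\log a=\sum_{z_i>0}\rho_i\log z_i+O(1).
\end{equation}

Fix $\eta>0$. If $a\le\eta\|z\|$, then $(1-\rho)^2a\le(1+d)^2\eta\|z\|$. Suppose instead that $a>\eta\|z\|$ and $\|z\|\ge2$. The Lipschitz property gives
\[
\log a=\log\|z\|+O_\eta(1),\qquad|\rho_i|\le\frac{L_a}{\eta}\frac{z_i}{\|z\|}.
\]
As $t\log t$ is bounded on $(0,1]$, we get $\sum_{z_i>0}\rho_i\log(z_i/\|z\|)=O_\eta(1)$. Now~\eqref{logs} gives $(1-\rho)\log\|z\|=O_\eta(1)$, so $(1-\rho)^2a=O_\eta(\|z\|/\log^2\|z\|)$.

In all cases, $\omega^2/(\sigma+a)\le(1+d)^2\eta\|x\|+c_\eta$ for some constant $c_\eta$. Since $\eta$ is arbitrary, $\chi=0$.\eop

\head{Remark 1:} The least Lipschitz constant of $f$ is a convex function of $\delta$ that equals $1$ at $\delta=0$. So if~\eqref{cond} holds for one sampling interval, it holds for all shorter ones. The cubic condition~\cite[eq.~(20)]{dashdey} does not have this property. For a fixed network with $C\ne0$ and a positive propensity bound, it requires a positive multiple of $\delta L_f^2/(1-L_f^2)$ to be less than $1-L_f^2$. Since $1-L_f^2\le2\delta\|V\|L_a$, it fails for all small $\delta$.

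\head{Remark 2:} Inequality~\eqref{sum} holds for arbitrary data $y_k$. Apply Step~4 with $W_k=1+U_k+Z_k$ and $\zeta_k=1+\|y_k\|^2$. Under the hypotheses of either theorem, this gives $\sup_kE\,\Xi_k^\ell<\infty$ whenever $\sup_kE\|y_k\|^{4\ell+4}<\infty$. The data may therefore come from the exact jump process or from a model with other rate constants, as long as this moment is bounded.

\section{EXAMPLES AND COUNTEREXAMPLE}
Both applications use the following fact. Take a bounded family of block lower triangular matrices whose diagonal blocks are uniform contractions in fixed norms. Add these norms with weights $1,\tau,\tau^2,\dots$. For small $\tau>0$, the whole family is uniformly contractive in the resulting norm.

\subsection{Gene expression}
The model of~\cite{dashdey} describes polymerase $P_o$, transcript $T$, ribosome $R_i$ and protein $X$. Write $G_0$ for the gene copy number and $k_r=k_{ur}+k_{tl}$. The drift is
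\[
V\mathcal{A}=\begin{bmatrix}
(k_{up}+k_{tx})(P_{tot}-P_o)-k_{bp}G_0P_o\\
k_{tx}(P_{tot}-P_o)+k_r(R_{tot}-R_i)-a_4-d_TT\\
k_r(R_{tot}-R_i)-a_4\\
k_{tl}(R_{tot}-R_i)-d_XX
\end{bmatrix}.
\]
All propensities are affine except $a_4=k_{br}TR_i$, which is not globally Lipschitz. In $a_4$ only, for both the system and the filter, we clip $T$ to $[0,T_{max}]$ and $R_i$ to $[0,R_{tot}]$. Then Assumption~2 holds and $\chi=0$.

The Jacobian is block lower triangular with respect to $P_o$, $(T,R_i)$, $X$. Its middle block is
\[
\begin{bmatrix}1-\delta(u+d_T)&-\delta(k_r+u')\\-\delta u&1-\delta(k_r+u')\end{bmatrix},\qquad 0\le u\le k_{br}R_{tot},\quad0\le u'\le k_{br}T_{max}.
\]
Suppose that
\begin{equation}\label{gene}
\delta^{-1}\ge\max\{k_{up}+k_{tx}+k_{bp}G_0,\ \ d_T+k_{br}R_{tot},\ \ k_r+k_{br}T_{max},\ \ d_X\}.
\end{equation}
Then the two scalar diagonal blocks lie in $[0,1)$. Put $\epsilon=d_T/(2k_{br}R_{tot})$. In the norm $|T|+(1+\epsilon)|R_i|$, the weighted column sums of the middle block are at most $1-\delta d_T/2$ and $1-\delta\epsilon k_r/(1+\epsilon)$. Hence $f$ is a contraction in a suitable norm, and Theorem~2 applies for every $C$ and every $R\succ0$.

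With the rate constants of~\cite{dashdey} and any $G_0,R_{tot},T_{max}\le1000$, condition~\eqref{gene} holds for all $\delta\le0.049$. The value reported in~\cite{dashdey}, from assumed Lipschitz constants, is $0.0011$.

\subsection{Switches and oscillators}
Let species $i$ be produced at rate $h_i(x)$ and degraded at rate $d_ix_i$, with $0<\delta d_i<2$. Assume that each $h_i$ is of type (ii), Lipschitz, bounded, and bounded below by a positive basal rate. Draw an edge $j\to i$ when $h_i$ depends on $x_j$. Let $C$ select a set of species that meets every directed cycle, including loops. Such sets are known to determine the long-time behavior of deterministic regulatory networks~\cite{fiedler}.

Put $A_0=\diag(1-\delta d_i)$ and let $Dh$ be the Jacobian of $h$. Then $f(x)=A_0x+\delta h(x)$ is dissipative and $F=A_0+\delta Dh$. Let $B$ have the rows $\sqrt{\delta}\diag(h)^{-1/2}Dh$ for the production reactions and zero rows for the degradation reactions. Then $F-GB=A_0$.

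With $\Lambda=\delta\,Dh\,C^T$ we get $F-\Lambda C=A_0+\delta Dh(I-C^TC)$. This removes the edges that leave measured species. The remaining graph is acyclic, so after reordering the matrix is triangular with diagonal $A_0$. Thus Assumption~4 holds, $\chi=0$, and Theorem~2 applies. For a toggle switch or a repressilator of this form, one measured protein is enough, whatever the strength of the repression.

\subsection{A network for which the filter diverges}
Let $\varphi(s)=1-\cos s$ for $s\ge0$ and $\varphi(s)=0$ for $s<0$. Put $\varphi_1(s)=\varphi(s)$ and $\varphi_2(s)=\varphi(s-\pi/2)$. These functions are $C^1$ and satisfy $\varphi_1'^2+\varphi_2'^2\le1$, with equality for $s\ge\pi/2$.

Take an integer $\kappa\ge2$ and $\beta,\varepsilon\ge0$, and put $\lambda=(1+\beta)/\kappa$. The state is $(s,z)\in\mathbb{R}\times\mathbb{R}^3$, and $z$ is measured, so $C=[0\ \ I_3]$. The reactions are
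\[
\begin{array}{lll}
\kappa\mathsf{S}\to\mathsf{Z}_1&\text{at rate }\lambda s,&\\
\mathsf{S}\to2\mathsf{S}&\text{at rate }\beta s,&\\
\mathsf{S}\to\mathsf{S}+\mathsf{Z}_{i+1}&\text{at rate }\lambda^3s+\varepsilon\varphi_i(s),&i=1,2,\\
\mathsf{Z}_i\to\emptyset&\text{at rate }z_i,&i=1,2,3.
\end{array}
\]
All rates vanish at the origin, so $x_0=0$ gives $x_k=0$ and $y_k=v_k$. Informally, a filter that overestimates $s$ sees no $\mathsf{Z}_1$, infers that the first reaction has not fired, and lets its estimate grow by autocatalysis. The oscillating rates keep its variance for $s$ too small to correct this.

Let $D=\diag(\lambda,\lambda^3,\lambda^3)$, $\mathbf{1}=(1,1,1)^T$ and $h(s)=sD\mathbf{1}+\varepsilon(0,\varphi_1(s),\varphi_2(s))^T$. Then
\[
f(s,z)=\big((1-\delta)s,\ (1-\delta)z+\delta h(s)\big).
\]
For $\delta\in(0,1]$, a Lipschitz constant of $f$ is
\begin{equation}\label{Lf}
L_f=1-\delta(1-\lambda-2\lambda^3-\varepsilon).
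\end{equation}
Only the two oscillating rates have $\omega_j\neq0$, and only for $s>0$. For these, $\sum\omega_j^2\le\varepsilon^2(s+3)^2$ and $a_j\ge\lambda^3s$. Hence
\begin{equation}\label{chiq}
\chi\le\varepsilon^2/\lambda^3,\qquad q\le(\kappa^2+1)\lambda+\beta+2\lambda^3+\sqrt3 .
\end{equation}

The next lemma describes one filter step at a large estimate. Subscripts $s$ and $z$ denote blocks of covariance matrices.

\head{Lemma 2:} \textit{Fix the network, $\delta\in(0,1]$, $R\succ0$ and constants $\bar\Pi,\bar r$. Suppose that $\xh_k^+=(s,z)$ and $P=P_k^+$ satisfy
\[
\Pi:=P_{ss}/s\le\bar\Pi,\qquad\|P_{zz}\|\le\bar r,\qquad\|z\|\le s^{1/2},\qquad\|y_{k+1}\|\le s^{1/4}.
\]
With $h'=h'(s)$, put
\[
g=1+\delta\beta,\quad J=h'^TD^{-1}h',\quad H=h'^T\mathbf{1},\quad\Theta=\frac{\Pi}{1+\delta\Pi J},\quad\Gamma=g(1-\delta\Theta H).
\]
Then $\xh_{k+1}^+=(\tilde s,\tilde z)$ and $\tilde P=P_{k+1}^+$ satisfy $\tilde P_{zz}\preceq R$ and, uniformly as $s\to\infty$,}
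\[
\frac{\tilde s}{s}=\Gamma+O(s^{-1/2}),\qquad\frac{\tilde P_{ss}}{s}=g^2\Theta+\delta\beta+O(s^{-1/2}),\qquad\tilde z=y_{k+1}+O(1).
\]
\textit{Proof.} Write $\varrho=1-\delta=g-\delta\kappa\lambda$, $\mathbf{e}=(1,0,0)^T$ and $\Sigma=D+\delta\Pi h'h'^T\succeq D$. Since $P\succeq0$, we have $P_{zs}=O(s^{1/2})$. The prediction step gives
\begin{align*}
P^-_{ss}&=s\big(\varrho^2\Pi+\delta\kappa^2\lambda+\delta\beta\big),&P^-_{zs}&=\delta s\big(\psi+O(s^{-1/2})\big),\\
S_{k+1}&=\delta s\big(\Sigma+O(s^{-1/2})\big),&d_{k+1}&=-\delta s\big(D\mathbf{1}+O(s^{-1/2})\big),
\end{align*}
where $\psi=\varrho\Pi h'-\kappa\lambda\mathbf{e}$. Because $D\mathbf{e}=\lambda\mathbf{e}$ and $h'^T\mathbf{e}=\lambda$, we also have $\psi=g\Pi h'-\kappa\Sigma\mathbf{e}$. Moreover $\Sigma^{-1}h'=D^{-1}h'/(1+\delta\Pi J)$. Thus $\Sigma^{-1}\psi=g\Theta D^{-1}h'-\kappa\mathbf{e}$, and
\begin{align*}
\psi^T\Sigma^{-1}D\mathbf{1}&=g\Theta H-\kappa\lambda,\\
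\psi^T\Sigma^{-1}\psi&=g^2\Pi\Theta J-2g\Pi\kappa\lambda+\kappa^2\lambda+\delta\Pi\kappa^2\lambda^2 .
\end{align*}
Up to errors $O(s^{-1/2})$, the correction step therefore gives
\begin{align*}
\tilde s/s&=\varrho-\delta\psi^T\Sigma^{-1}D\mathbf{1}=g(1-\delta\Theta H),\\
\tilde P_{ss}/s&=\varrho^2\Pi+\delta\kappa^2\lambda+\delta\beta-\delta\psi^T\Sigma^{-1}\psi=g^2\Pi(1-\delta\Theta J)+\delta\beta .
\end{align*}
Here $\Pi(1-\delta\Theta J)=\Theta$. Finally, $\tilde z=y_{k+1}-RS_{k+1}^{-1}d_{k+1}=y_{k+1}+O(1)$, and $\tilde P_{zz}\preceq R$ by~\eqref{ident}.\eop

\head{Proof of Theorem 3.} Fix $\beta\in(0,1)$ with $(1+\beta)^{3/2}<1+\eta$, and set $\varepsilon=\sqrt{1+\beta}\,\lambda^2$. Let $\kappa\to\infty$. The product of the bounds in~\eqref{chiq} tends to $(1+\beta)^3$. By~\eqref{Lf}, $(1-L_f)/\delta$ does not depend on $\delta$ and tends to $1$. So for large $\kappa$ and all $\delta\in(0,1]$, we have $L_f<1$ and $\delta\sqrt{\chi q}\le(1+\eta)(1-L_f)$.

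Put $\bar J=J/\lambda$, $\bar H=H/\lambda$ and $\Delta=\bar J-\bar H$. For $s\ge\pi/2$,
\[
J=\lambda+2\lambda^3+2\varepsilon(\varphi_1'+\varphi_2')+\varepsilon^2/\lambda^3,\qquad H=\lambda+2\lambda^3+\varepsilon(\varphi_1'+\varphi_2').
\]
Hence $\bar J\to2+\beta$, $\bar H\to1$ and $\Delta\to1+\beta$ as $\kappa\to\infty$, uniformly in $s\ge\pi/2$. Let $t=\beta/(1+\beta/2)$, so that $t<\beta<t(1+\beta)$. Fix $\kappa$ so large that, in addition, for all $s\ge\pi/2$,
\[
0\le\bar H\le\bar J\le4,\qquad\beta-t\bar H\ge\frac{\beta-t}{2},\qquad\frac{t(t\Delta-\beta)}{1+t\Delta}\ge2\beta\lambda .
\]
The network is now fixed, independently of $\delta$, $R$ and $P_0^+$.

Let $\delta\in(0,1]$ and $\gamma_1=\delta(\beta-t)/20$. If $p:=\lambda\Pi\le t$, then
\[
\Gamma=\frac{g(1+\delta p\Delta)}{1+\delta p\bar J}=1+\delta\,\frac{\beta(1+\delta p\Delta)-p\bar H}{1+\delta p\bar J}\ge1+2\gamma_1
\]
and
\[
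\frac{\lambda(g^2\Theta+\delta\beta)}{\Gamma}=\frac{gp}{1+\delta p\Delta}+\frac{\delta\beta\lambda}{\Gamma}\le t-\delta\,\frac{t(t\Delta-\beta)}{1+\delta t\Delta}+\delta\beta\lambda\le t-\delta\beta\lambda .
\]
Apply Lemma~2 with $\bar\Pi=t/\lambda$ and $\bar r=\max(\|R\|,\|P_0^+\|)$. The last two inequalities have margins that do not depend on $s$. So there is $s_*$ such that, for $s\ge s_*$, the hypotheses of the lemma imply
\begin{equation}\label{trap}
\tilde s\ge(1+\gamma_1)s,\qquad\tilde P_{ss}/\tilde s\le\bar\Pi,\qquad\|\tilde P_{zz}\|\le\bar r,\qquad\|\tilde z\|\le\tilde s^{1/2}.
\end{equation}

Take $\xh_0^+=(N,0)$ with $N\ge\max(s_*,\|P_0^+\|/\bar\Pi)$. Consider the event that $\|v_{k+1}\|^4\le N(1+\gamma_1)^k$ for all $k\ge0$. By Markov's inequality and a union bound, its probability is $1-O(1/N)$, which is at least $1/2$ for large $N$. On this event, induction with~\eqref{trap} shows that the first coordinate of $\xh_k^+$ is at least $N(1+\gamma_1)^k$ for all $k$. Since $x_k=0$,
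\[
E\|e_k\|^2\ge\tfrac12N^2(1+\gamma_1)^{2k}.
\]
This proves the theorem.\eop

\head{Remark 3:} This network satisfies Assumptions 1--4 of~\cite{dashdey} with global constants, and its true state stays in the compact invariant set $\{0\}$. For $R=rI$, the cubic in~\cite[eq.~(20)]{dashdey} has constant term $L_f^2-1<0$, and its other coefficients are $O(1/r)$. Any given $\delta\in(0,1]$ therefore meets the sampling condition of~\cite{dashdey} when $r$ is large, and yet the error diverges. So Theorem~1 of~\cite{dashdey} does not hold on the infinite horizon as stated.

\medskip
The same construction shows that the constants of Definition~1 must be allowed to depend on the initial data in Theorem~1.

\head{Proposition 2:} \textit{There is a network with linear propensities that satisfies the hypotheses of Theorem 1 for all $\delta\in(0,1]$, and for which no single triple $(C_0,C_1,\gamma)$ satisfies Definition 1 for all $\xh_0^+$, with $x_0=0$ and $\delta,R,P_0^+$ fixed.}

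\smallskip\noindent\textit{Proof.} Take $\kappa=2$ and $\beta=\varepsilon=0$. Then $L_f=1-\delta/4$, $\chi=0$ and $g=1$. Fix $k$ and let $\xh_0^+=(N,0)$ with $N\to\infty$. The event $\max_{1\le j\le k}\|v_j\|\le(N/2)^{1/4}$ has probability tending to one. Initially $\Pi=O(1/N)$. On this event, $k$ applications of Lemma~2 give $\Pi=O(N^{-1/2})$ and $s=N(1+O(N^{-1/2}))$ at each of the first $k$ steps. Hence $\liminf_{N\to\infty}E\|e_k\|^2/\|e_0\|^2\ge1$. A single triple would then satisfy $C_1\gamma^k\ge1$ for all $k$, which is impossible.\eop

\section{CONCLUSION}
For contractive networks with Lipschitz propensities and $\chi<\infty$, the CLE-based EKF has bounded error moments of all orders when $\delta\sqrt{\chi q}<1-L_f$. The constant in this condition is optimal over that class of networks. For affine, Hill and Michaelis--Menten kinetics the left side vanishes, and the result extends to dissipative networks that are uniformly stabilizable and detectable.

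As in~\cite{dashdey}, the conclusion is boundedness of the error, and we make no claim that the filter is close to optimal. The case of equality in~\eqref{cond} remains open. Bimolecular mass-action rates are covered only after clipping, because they are not globally Lipschitz.

\end{document}
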